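\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\vn}[1]{\|#1\|_{\mathrm{var}}}
\newcommand{\Dev}{\mathrm{Dev}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Minimax Estimation of Time-Varying Markov Random Fields\\ and a Transition in the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Ising model on $p$ nodes is observed once at each of $n$ time points. Its couplings are H\"older functions of time of order $\beta\ge1$, and its degree never exceeds $s$. For $\beta=2$, Kolar and Xing (2009) gave a guarantee for graph recovery under incoherence and eigenvalue conditions, when $s^3\log p\ll n^{2/3}$ and all edges have strength at least of order $\sqrt{s\log p}/n^{1/3}$. We replace their incoherence and eigenvalue conditions by a weaker condition on the local fields. With $\delta_n=(\log(np)/n)^{\beta/(2\beta+1)}$, we show that the minimax entrywise error in high dimensions is $\delta_n+s\delta_n^2$, uniformly in time. If $s=O(1/\delta_n)$, a polynomial-time procedure recovers the signed graph from edges of strength of order $\delta_n$, with no factor depending on the degree. Both this strength and this range of degrees are optimal.
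\end{abstract}

\section{Introduction}\label{intro}

The dependencies among genes, stock prices or the votes of legislators drift over time, and often only one observation is available for each state of the network. A time-varying Markov random field describes such data by attaching a sparse graph to every time point. An estimator has to pool observations from nearby times, although they come from different distributions. While one edge is being estimated, all the edges around it are moving too. This paper determines how much that movement costs.

Our starting point is the main theorem of \citet{KX}. It concerns the kernel-weighted $\ell_1$-penalized logistic regression of \citet{KSAX}, and it extends the static analysis of \citet{RWL}. For twice differentiable couplings, the table compares that theorem with our polynomial-time guarantee, which uses a different estimator. Throughout, $L=\log(np)$.

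\begin{center}
\begin{tabular}{lll}
\hline\hline
 & \citet{KX} & This paper\\
\hline
Weakest edge & $\sqrt{s\log p}\;n^{-1/3}$ & $(L/n)^{2/5}$, optimal\\
Degree & $o(n^{2/9}/(\log p)^{1/3})$ & $O((n/L)^{2/5})$, optimal for this strength\\
Incoherence & assumed & not needed\\
Eigenvalue bounds & assumed & replaced by a local field condition\\
Smooth covariances & assumed & not needed\\
\hline\hline
\end{tabular}
\end{center}

For larger degrees the neighboring edges do have a cost. Many short-lived paths of length two, each too weak to detect, can together hide a persistent edge. This adds a term $s\delta_n^2$ to the minimax error, and we prove matching upper and lower bounds for it. Our estimator for the full range of degrees uses exhaustive search.

Earlier work falls into three groups. For continuous data, \citet{ZLW} estimated smoothly varying Gaussian models, \citet{XCW} studied the recovery of their significant edges from nonstationary time series, and \citet{LKL} obtained a minimax optimal uniform rate in the nonparanormal model. These methods invert a smoothed covariance or correlation matrix, which does not in general reveal the graph of an Ising model. \citet{KP} developed a minimax theory for sparse varying-coefficient linear regression under quadratic loss. For discrete data, \citet{AX} proposed a total variation penalty, and \citet{LB} treated piecewise constant Ising models. The guarantees of \citet{FG} cover smooth change, given a sufficiently accurate approximation of the map from moments to parameters. We know of no earlier minimax result for smoothly varying Ising models. For static Ising models, incoherence was removed by \citet{Br}, \citet{VMLC}, \citet{KM} and \citet{WSD}, with bounds that grow at least exponentially in the width $\max_u\sum_v|\theta_{uv}|$. \citet{GM} replaced this exponential dependence by a condition on the local fields; see also \citet{CK}. We adopt their condition.

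Several of our tools are borrowed. The score we use for one edge is a doubly robust estimating function for a conditional odds ratio \citep{Ch,TRR}. It can also be read as a two-node form of interaction screening \citep{VMLC}. Optimization over shrinking $\ell_1$ balls appears in \citet{ANW}, and sparse approximation by sampling is due to Maurey \citep{Pi}. \citet{RSZZ} found a second-order term $s\log p/n$ for static Gaussian models, and our lower bound follows their use of sparse mixtures. Three steps are specific to the present problem. We fit the non-polynomial part of the neighboring couplings, instead of treating it as bias. We alternate node and edge fits in a way that contracts without a restricted eigenvalue condition. Finally, we arrange the hidden paths in time so that every coupling stays smooth.

Section~\ref{model} gives the model and Section~\ref{estimation} the estimators. The results are stated in Section~\ref{theory} and proved in Sections~\ref{proof} and~\ref{lower}. The supporting lemmas are proved in the appendices.

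\section{The Model}\label{model}

Let $V=\{1,\dots,p\}$ and $\mathcal T_n=\{1/n,2/n,\dots,1\}$, with $n,p\ge2$. We observe independent vectors $X^t\in\{-1,1\}^p$, $t\in\mathcal T_n$, with laws
\[
\Pm_{\theta^t}(x)\propto\exp\Big(\sum_{u<v}\theta^t_{uv}x_ux_v\Big).
\]
The couplings $\theta^t_{uv}=\theta^t_{vu}$ are defined for all $t\in[0,1]$. The edge set at time $t$ is $E^t=\{(u,v):\theta_{uv}^t\ne0\}$. We put $\theta^t_{\min}=\min_{(u,v)\in E^t}|\theta^t_{uv}|$, with $\min\emptyset=\infty$. The \emph{local field} at $u$ is
\[
H_u^t=\sum_{w\ne u}\theta_{uw}^tX_w,
\]
and under $\Pm_{\theta^t}$ the conditional mean of $X_u$ given the other coordinates is $\tanh H_u^t$.

\section{Estimation Procedure}\label{estimation}

The inputs are a window length $m\le n$, a polynomial degree $\ell\ge0$, a degree bound $s\ge1$, a bound $B\ge1$ and a target accuracy $\zeta$. Put
\[
h=m/n,\qquad \delta=\sqrt{L/m}.
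\]
Cover $[0,1]$ by at most $n$ windows $[t_0,t_0+h]\subseteq[0,1]$ with $nt_0$ an integer, and assign each time to one window containing it. The windows are treated separately, so fix one. Write $X^i$ for the observation at time $t_0+i/n$, $1\le i\le m$, and set
\[
z_i=i/m,\qquad f_{uv}(z)=\theta_{uv}^{t_0+hz}.
\]
For a function $P$ on $[0,1]$, let $\|P\|=\sup_z|P(z)|$ and $|P|_m=\max_i|P(z_i)|$. All polynomials below have degree at most $\ell$.

A \emph{path} for node $u$ is a real array $g=(g_w^i)_{w\ne u,\,1\le i\le m}$. A family of functions on $[0,1]$ defines a path by evaluation at the $z_i$. In particular, the true path is $f_u=(f_{uw}(z_i))$. Define
\[
\langle g^i,x\rangle=\sum_{w\ne u}g_w^ix_w,\qquad
\vn{g}=\sum_{w\ne u}\Big(|g_w^1|+\sum_{i=2}^m|g_w^i-g_w^{i-1}|\Big).
\]
A \emph{step} is a path that equals $\pm\mathbf 1\{i\ge j\}$ in one coordinate $w$, for some $j$, and vanishes in the others. Every path $g$ is a nonnegative combination of steps with total weight $\vn g$. The logistic loss of a path is
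\[
\mathcal L_u(g)=\frac1m\sum_{i=1}^m\Big(\log\cosh\langle g^i,X^i\rangle-X_u^i\langle g^i,X^i\rangle\Big).
\]

Given a path $g$ for $u$ and a path $\tilde g$ for $v$, let
\[
\hat a_i=\sum_{w\ne u,v}g_w^iX_w^i,\qquad \hat b_i=\sum_{w\ne u,v}\tilde g_w^iX_w^i,\qquad Y_i=X_u^iX_v^i,
\]
\[
D_i=D_i(g,\tilde g)=(1-X_u^i\tanh\hat a_i)(1-X_v^i\tanh\hat b_i)\in[0,4].
\]
The \emph{edge fit} based on $(g,\tilde g)$ is the polynomial that solves the convex program
\begin{equation}\label{edge}
\min_{|P|_m\le B+1}\ \Phi(P),\qquad \Phi(P)=\frac1m\sum_{i=1}^mD_i\,e^{-Y_iP(z_i)}.
\end{equation}
Both algorithms return $\hat\theta_{uv}^{t_0+hz}=P_{uv}(z)$. The constants $C_2$ and $C_3$ depend only on $(\ell,B)$ and are fixed in Section~\ref{proof}.

\medskip\noindent\textbf{Algorithm 1 (alternating fits).} Start from $P_{uv}=0$ for all pairs. Let $K=\lceil\log_2(B/\zeta)\rceil$. For $k=0,\dots,K-1$, put $\varepsilon_k=2^{-k}B+2C_3\zeta$ and $r_k=C_2s\varepsilon_k$, and do the following.
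\begin{enumerate}
\item For each $u$, form the path $\pi_u$ with coordinates $P_{uw}\mathbf 1\{|P_{uw}|_m>2\varepsilon_k\}$.
\item For each $u$, let $\hat g_u$ minimize $\mathcal L_u(g)$ subject to $\vn{g-\pi_u}\le r_k$.
\item For each pair, replace $P_{uv}=P_{vu}$ by the edge fit based on $(\hat g_u,\hat g_v)$.
\end{enumerate}
It is enough to find feasible points whose objective is within $\delta^2$ of the minimum. In terms of the increments of $g$, step 2 is a logistic regression over an $\ell_1$ ball of dimension $(p-1)m$. The running time is therefore polynomial in $n$ and $p$.

\medskip\noindent\textbf{Algorithm 2 (exhaustive search).} Put $N=\lceil C_2(\ell+1)s\zeta/\delta\rceil$. Let $\mathcal F_u$ be the finite set of paths
\[
\pi+\delta\cdot(\text{a sum of at most $N$ steps}),
\]
where $\pi$ has at most $2s$ nonzero coordinates, each a polynomial $P$ with coefficients in $\delta\mathbb Z$ and $|P|_m\le B+1$. Let $\hat g_u$ minimize $\sum_i(X_u^i-\tanh\langle g^i,X^i\rangle)^2$ over $\mathcal F_u$. Let $P_{uv}$ be the edge fit based on $(\hat g_u,\hat g_v)$.

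\section{Main theoretical result}\label{theory}

Let $\beta\ge1$, $d=\lceil\beta\rceil-1$ and $M\ge0$. We make three assumptions.

\begin{description}
\item[B1: Sparsity] At every time, every node has at most $s$ neighbors.
\item[B2: Smoothness] Every function $t\mapsto\theta_{uv}^t$ is $d$ times differentiable, and
\[
|\partial^d\theta_{uv}^t-\partial^d\theta_{uv}^{t'}|\le M|t-t'|^{\beta-d}\quad\text{for all }t,t'.
\]
\item[B3: Local fields] For all $u,v,t$, we have $|\theta_{uv}^t|\le B$ and $\Pm_{\theta^t}(|H_u^t|>B)\le1/4$.
\end{description}

Under B1 a node may meet many more than $s$ neighbors within one window. Condition B3 is that of \citet[Theorem 6.1]{GM}. It holds whenever the width is at most $B$, and it also allows unbounded width.

\begin{thm}\label{main}
Assume B1--B3. Let $\ell\ge d$ and $\zeta\ge\delta+Mh^\beta$. There are constants $c_*,C_*>0$, depending only on $(\ell,B)$, such that each of the following holds with probability at least $1-(np)^{-2}$.
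\begin{enumerate}
\item[(i)] If $\zeta+s\delta\le c_*$, Algorithm 1 satisfies
\[
\sup_{t\in[0,1]}\max_{u\ne v}|\hat\theta_{uv}^t-\theta_{uv}^t|\le C_*\zeta.
\]
\item[(ii)] If $\zeta(1+s\delta)\le c_*$, Algorithm 2 satisfies
\[
\sup_{t\in[0,1]}\max_{u\ne v}|\hat\theta_{uv}^t-\theta_{uv}^t|\le C_*\zeta(1+s\delta).
\]
\end{enumerate}
For the bound on a single window, B1--B3 are needed only on that window.
\end{thm}

To state the resulting rates, put
\[
\delta_n=(L/n)^{\beta/(2\beta+1)},\qquad \psi_n=\delta_n+s\delta_n^2 .
\]

\begin{cor}\label{rate}
Fix $\beta,M,B$, assume B1--B3, and let $\psi_n\to0$. There are a constant $C'$ and an estimator with the following property for large $n$. With probability at least $1-(np)^{-2}$, all couplings are estimated within $C'\psi_n$ at all times, and $\hat E^t=\{(u,v):|\hat\theta^t_{uv}|>C'\psi_n\}$ satisfies
\begin{equation}\label{sandwich}
\{(u,v):|\theta_{uv}^t|>2C'\psi_n\}\subseteq\hat E^t\subseteq E^t\quad\text{for all }t\in[0,1],
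\end{equation}
with correct signs on $\hat E^t$. In particular, the signed graph is recovered at every $\tau$ with $\theta^\tau_{\min}>2C'\psi_n$. If $s\delta_n=O(1)$, then $\psi_n\asymp\delta_n$ and the estimator can be computed in polynomial time.
\end{cor}

\begin{proof}
Take $\ell=d$, $m=\lceil AL/\delta_n^2\rceil$ for a constant $A\ge1$, and $\zeta=\delta+Mh^\beta$. Then $\delta\le\delta_n/\sqrt A$ and $h\le2A\delta_n^{1/\beta}$, so $\zeta=O(\delta_n)$. Apply part (ii) with $A=1$. If $s\delta_n=O(1)$, apply part (i) with $A$ large.
\end{proof}

An edge that appears or disappears is arbitrarily weak at some times. For this reason \eqref{sandwich} is the natural form of a guarantee that is uniform in time. The next theorem shows that the rate cannot be improved, even at one time point.

\begin{thm}\label{low}
Fix $\beta\ge1$, $M>0$, $B\ge1$, $\gamma>0$ and $\tau\in[0,1]$. Let $n\to\infty$ with $p\ge n^\gamma$, $1\le s\le p^{1/5}$ and $\psi_n\to0$. Let $\Theta$ be the class defined by B1--B3. For some $c'>0$, each of the following quantities is at least $1/2-o(1)$:
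\begin{align*}
\text{(i)}\quad&\inf_{\hat\theta}\sup_{\theta\in\Theta}\ \Pm\Big[\max_{u\ne v}|\hat\theta_{uv}-\theta_{uv}^\tau|\ge c'\psi_n\Big],\\
\text{(ii)}\quad&\inf_{\hat E}\sup_{\theta\in\Theta}\ \Pm\Big[\{(u,v):|\theta_{uv}^\tau|>c'\psi_n\}\subseteq\hat E\subseteq E^\tau\text{ fails}\Big],\\
\text{(iii)}\quad&\inf_{\hat E}\sup\Big\{\Pm[\hat E\ne E^\tau]:\ \theta\in\Theta,\ \theta_{\min}^\tau\ge c'\delta_n(1+s\delta_n)^{1/(2\beta+3)}\Big\}.
\end{align*}
\end{thm}

In this regime, then, $\psi_n$ is the minimax rate both for estimation and for \eqref{sandwich}. Exact recovery from edges of strength $O(\delta_n)$ is possible if and only if $s\delta_n=O(1)$.

We next relate B3 to the assumptions of \citet{KX}. Let $\Sigma^t=\E_{\theta^t}[XX']$. Their condition A1 at time $\tau$ includes the bounds
\begin{equation}\label{A1}
\Sigma^\tau\preceq D_{\max}I,\qquad \E_{\theta^\tau}[\sech^2(H_u^\tau)X_SX_S']\succeq C_{\min}I
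\end{equation}
for each node $u$ with neighborhood $S$. Their condition A3 bounds the first two derivatives of the entries of $\theta^t$ and $\Sigma^t$ by $M$, and so gives B2 with $\beta=2$. They use B1 in their Appendix A.

\begin{lem}\label{compare}
Assume B1, A3 and \eqref{A1}. Suppose either that $sh^2\le1$ and $h\le\min(\tau,1-\tau)$, or that $sh\le1$. Then B3 holds for $|t-\tau|\le h$, with $B$ depending only on $C_{\min}$, $D_{\max}$ and $M$.
\end{lem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item Theorem~\ref{main}(i) covers the whole regime of \citet{KX}. Their scaling $s^3\log p=o(n^{2/3})$ implies $s^3L/n\to0$. Hence, for $\beta=2$, we have $s\delta_n\le(s^3L/n)^{2/5}\to0$. For fixed $\tau\in(0,1)$, Lemma~\ref{compare} applies with $h\asymp\delta_n^{1/2}$, and edges of strength of order $\delta_n$ suffice. If $\tau$ is an endpoint and \eqref{A1} is known only there, take $h\le1/s$ of order $\min(\delta_n^{1/2},1/s)$. The required strength is then of order $\delta_n+\sqrt{sL/n}$. Both strengths are $o(\sqrt{s\log p}/n^{1/3})$.

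\item If the width is at most $\lambda$ at all times, one round of Algorithm 1 with $\pi_u=0$ and radius of order $\lambda+s\zeta$ has error $O(\zeta+\lambda\delta+s\zeta\delta)$, provided this quantity is small. This is proved at the end of Section~\ref{proof}. The rate $\psi_n$ is thus also attained in polynomial time when $\lambda=O(1+s\delta_n)$.

\item When $s\delta_n\to0$, neither $M>0$ nor $\beta\in[1,\ell+1]$ has to be known. We use the method of \citet{Le}. Write $\delta(m)=\sqrt{L/m}$, and run Algorithm 1 with $\zeta=2\delta(m)$ for each $m\le n$ with $(2+s)\delta(m)\le c_*$. Select the largest such $m$ whose estimate is within $4C_*\delta(m')$ of the estimate for every smaller such $m'$. Let $m^*$ be the largest $m$ with $M(m/n)^\beta\le\delta(m)$. With probability at least $1-1/(np)$, the bound of Theorem~\ref{main}(i) holds for all the runs with $m\le m^*$. The selected value is then at least $m^*$, and its error is at most $6C_*\delta(m^*)=O(\delta_n)$.
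\end{enumerate}

\section{Proof of the main result}\label{proof}

We work on one window. In this section, and in the proofs of its lemmas, $c$ and $C$ are positive constants that depend only on $(\ell,B)$ and may change between occurrences. The constant $c_*$ is chosen last. By taking it small we may assume that $(\ell+1)\zeta\le1$, $m\ge2\ell+2$ and $K\le m$. Table~\ref{outline} lists the parts of the argument.

\begin{table}[ht]
\centering
\caption{The parts of the proof of Theorem~\ref{main}.}\label{outline}
\begin{tabular}{lp{9cm}}
\hline\hline
Lemmas~\ref{poly} and~\ref{var} & Entrywise accuracy $\varepsilon$ locates the true path in a ball of radius $O(s\varepsilon)$.\\
Lemma~\ref{pair}, Proposition~\ref{fit} & Node errors enter the mean of the edge score only through their squares.\\
Lemma~\ref{ball} & A ball of radius $r$ contributes an error $O(r\delta)$.\\
Lemma~\ref{finite} & Exhaustive search contributes an error $O(s\zeta\delta)$.\\
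\hline\hline
\end{tabular}
\end{table}

For polynomials, $\|P\|$ is equivalent to the Euclidean norm of the coefficients, and $\|P'\|\le C\|P\|$. We also need two deterministic lemmas.

\begin{lem}\label{poly}
(a) Every polynomial satisfies $|P(z_i)|\ge c\|P\|$ for more than $m/2$ indices $i$.

(b) Let $T_{uw}$ be the Taylor polynomial of degree $d$ of $f_{uw}$ at $0$. On $[0,1]$, the function $f_{uw}-T_{uw}$ is bounded by $Mh^\beta$ and is $Mh^\beta$-Lipschitz.
\end{lem}

\begin{lem}\label{var}
There are constants $C_1,C_2\ge1$ and, for each $u$, a set $W_u$ of at most $2s$ nodes such that the following hold.

(a) If $w\notin W_u$, then $\|f_{uw}\|\le C_1\zeta$.

(b) Let $\varepsilon\ge\zeta$, and let $\pi$ be a path of polynomials with $\pi_w=0$ for $w\notin W_u$ and $|\pi_w-f_{uw}|_m\le3\varepsilon$ for $w\in W_u$. Then $\vn{f_u-\pi}\le C_2s\varepsilon$.
\end{lem}

For a fixed path $g$, define the prediction errors
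\[
R_{u,i}(g)=\E\big(\tanh\langle g^i,X^i\rangle-\tanh\langle f_u^i,X^i\rangle\big)^2,\qquad R_u(g)=\frac1m\sum_iR_{u,i}(g).
\]
For a pair $(u,v)$, let $a_i,b_i$ be the values of $\hat a_i,\hat b_i$ at the true paths $(f_u,f_v)$, and let $\theta_i=f_{uv}(z_i)$.

\begin{lem}\label{pair}
For all fixed paths $g,\tilde g$ and all $i$:
\begin{enumerate}
\item[(a)] $\E D_i\ge e^{-10B}/2$;
\item[(b)] $\E(\tanh\hat a_i-\tanh a_i)^2\le CR_{u,i}(g)$ and $\E(\tanh\hat b_i-\tanh b_i)^2\le CR_{v,i}(\tilde g)$;
\item[(c)] $|\E[D_iY_ie^{-\theta_iY_i}]|\le C(R_{u,i}(g)+R_{v,i}(\tilde g))$.
\end{enumerate}
\end{lem}

The random part of the edge fit is measured by
\[
\Dev_{uv}(g,\tilde g)=\max_q\Big|\frac1m\sum_i\big(D_iq_i-\E[D_iq_i]\big)\Big|.
\]
The maximum is over the $3\ell+2$ sequences $q_i=z_i^j$, $0\le j\le2\ell$, and $q_i=z_i^jY_ie^{-\theta_iY_i}$, $0\le j\le\ell$. Expectations in $R_u$ and $\Dev_{uv}$ are always taken with the paths held fixed. We bound these functions uniformly over paths and then evaluate them at the fitted paths, so the same data can be used in every round.

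\begin{prop}\label{fit}
There is a constant $c_0>0$ such that, whenever $\Dev_{uv}(g,\tilde g)\le c_0$, the edge fit $P$ based on $(g,\tilde g)$ satisfies
\[
\|P-f_{uv}\|\le C\big(\zeta+\Dev_{uv}(g,\tilde g)+R_u(g)+R_v(\tilde g)\big).
\]
\end{prop}

\begin{proof}
Write $\Gamma$ for the sum in parentheses and $T=T_{uv}$. By Lemma~\ref{poly}(b), $T$ is feasible in \eqref{edge}. The derivative of $\Phi$ at $T$ with respect to the coefficient of $z^j$ is
\[
-\frac1m\sum_iD_iY_ie^{-Y_iT(z_i)}z_i^j .
\]
Replacing $T(z_i)$ by $\theta_i$ changes this by at most $C\zeta$. Replacing the resulting sum by its expectation changes it by at most $\Dev_{uv}$. By Lemma~\ref{pair}(c), the derivative is therefore at most $C\Gamma$ in absolute value.

Let $Q=P-T$. Expanding $Q^2$ in monomials, and using Lemmas~\ref{pair}(a) and~\ref{poly}(a), we get
\[
\frac1m\sum_iD_iQ(z_i)^2\ge\frac{e^{-10B}}{2m}\sum_iQ(z_i)^2-C\,\Dev_{uv}\|Q\|^2\ge c\|Q\|^2
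\]
if $c_0$ is small. On the segment from $T$ to $P$, every exponential in $\Phi$ is at least $e^{-B-1}$. Since $D_i\ge0$, Taylor's theorem gives
\[
\delta^2\ge\Phi(P)-\Phi(T)\ge-C\Gamma\|Q\|+c\|Q\|^2 .
\]
As $\delta\le\Gamma$, this implies $\|Q\|\le C\Gamma$. Finally, $\|T-f_{uv}\|\le\zeta$.
\end{proof}

The two uniform bounds are as follows.

\begin{lem}\label{ball}
Fix $r>0$. With probability at least $1-(np)^{-4}$, for all $u\ne v$ and all paths with $\vn{g-f_u}\le2r$ and $\vn{\tilde g-f_v}\le2r$,
\[
R_u(g)\le2\big(\mathcal L_u(g)-\mathcal L_u(f_u)\big)+Cr\delta,\qquad \Dev_{uv}(g,\tilde g)\le C(1+r)\delta .
\]
\end{lem}

\begin{lem}\label{finite}
With probability at least $1-(np)^{-4}$, the paths of Algorithm 2 satisfy, for all $u\ne v$,
\[
R_u(\hat g_u)\le Cs\zeta\delta,\qquad \Dev_{uv}(\hat g_u,\hat g_v)\le C(\delta+s\zeta\delta).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{main}]
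Consider one round of Algorithm 1 with radius $r$, on the event of Lemma~\ref{ball}. Suppose that every $f_u$ is feasible in step 2. Then $\vn{\hat g_u-f_u}\le2r$ and $\mathcal L_u(\hat g_u)\le\mathcal L_u(f_u)+\delta^2$, so $R_u(\hat g_u)\le2\delta^2+Cr\delta$. By Proposition~\ref{fit} there are constants $c_1>0$ and $C_3\ge C_1$, not depending on $r$, such that the new edge fits obey
\begin{equation}\label{round}
\max_{u\ne v}\|P_{uv}-f_{uv}\|\le C_3(\zeta+r\delta)\qquad\text{if }(1+r)\delta\le c_1 .
\end{equation}
This fixes $C_3$. Choose $c_*$ so that $\zeta+s\delta\le c_*$ implies both $C_2C_3s\delta\le1/2$ and $(1+r_0)\delta\le c_1$.

The radii $r_0>\dots>r_{K-1}$ are deterministic. Work on the intersection of their events from Lemma~\ref{ball}. We claim that after $k$ rounds,
\[
\max_{u\ne v}\|P_{uv}-f_{uv}\|\le\varepsilon_k .
\]
For $k=0$ this follows from B3. Assume it for some $k<K$. If $w\notin W_u$, then $|P_{uw}|_m\le\varepsilon_k+C_1\zeta\le2\varepsilon_k$, so step 1 sets that coordinate to zero. Every coordinate of $\pi_u$, whether kept or set to zero, is within $3\varepsilon_k$ of $f_{uw}$ on the grid. Lemma~\ref{var}(b) shows that $f_u$ is feasible. By \eqref{round}, the new error is at most
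\[
C_3\zeta+C_2C_3s\delta\,\varepsilon_k\le C_3\zeta+\varepsilon_k/2=\varepsilon_{k+1}.
\]
This proves the claim. Since $\varepsilon_K\le(1+2C_3)\zeta$, part (i) follows by a union bound over at most $n$ rounds and $n$ windows.

For part (ii), Lemma~\ref{finite} gives $\Dev_{uv}(\hat g_u,\hat g_v)\le c_0$ when $c_*$ is small. Proposition~\ref{fit} bounds the error by $C(\zeta+s\zeta\delta)$. A union bound over the windows finishes the proof.
\end{proof}

It remains to justify Remark 2. Let $\pi$ have coordinates $T_{uw}$ on $W_u$ and zero elsewhere. By Lemma~\ref{poly},
\[
\vn\pi\le C\sum_{w\in W_u}\|T_{uw}\|\le\frac Cm\sum_i\sum_{w\in W_u}|T_{uw}(z_i)|\le C(\lambda+2s\zeta).
\]
With Lemma~\ref{var}(b), this gives $\vn{f_u}\le C(\lambda+s\zeta)$. Now apply \eqref{round} with center $0$ and this radius.

\section{Proof of the lower bound}\label{lower}

We compare the model $\theta\equiv0$ with a mixture of models that have an edge of strength $\varepsilon$ at time $\tau$. In this section, put
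\[
h=\delta_n^{1/\beta},\qquad z=(t-\tau)/h,\qquad \alpha=\eta\delta_n,
\]
where $\eta\in(0,1)$ is a small constant. Then $nh\alpha^2=\eta^2L$ and $\alpha\le h$. The constants $C$ in this section do not depend on $\eta$, and $n$ is large.

\paragraph{Construction.} Fix smooth functions $\varphi,\chi:\mathbb R\to[0,1]$. The function $\varphi$ is supported in $[-1,1]$ and satisfies $\sum_{j\in\mathbb Z}\varphi(z-j)=1$. The function $\chi$ is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. We use three choices of an integer $k$, a strength $\varepsilon$ and functions $F_0,F_1,F_2$.
\begin{enumerate}
\item[(a)] $k=0$, $\varepsilon=\alpha$, $F_0=\chi$ and $F_1=F_2=0$.
\item[(b)] $k=\lfloor(s-1)/4\rfloor$, $\varepsilon=k\alpha^2$ and $F_0=F_1=F_2=1$.
\item[(c)] $k=\lfloor(s-1)/4\rfloor$ and, with $\omega=(k\alpha)^{-2/(2\beta+3)}$,
\[
\varepsilon=k\alpha^2\omega^{\beta+1},\quad F_0=1,\quad F_1(z)=\tanh z,\quad F_2(z)=\omega^{\beta+1}\,\frac{1-\chi(z/\omega)}{\tanh z}.
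\]
Here $F_2=0$ on $[-\omega,\omega]$. Note that $\varepsilon^2\omega=\alpha^2$, so $\varepsilon=\alpha(k\alpha)^{1/(2\beta+3)}$.
\end{enumerate}
Choices (b) and (c) are used only when $k\alpha\ge1$. In that case $\omega\le1$ and $1/h\le k$. In all cases $k\alpha^2\to0$ and $\varepsilon\to0$.

A \emph{slot} is a pair of integers $(j,l)$ with $|j|\le1/h+2$ and $1\le l\le k$. The number of slots is $\nu\le7k/h\le7s^2$. Reserve $\lfloor p/4\rfloor$ ordered pairs of nodes and, for each slot, a pool of $\lfloor p/(2\nu)\rfloor$ nodes, all mutually disjoint. Choose one of the pairs $(u,v)$, and one node from each pool, uniformly and independently. If $w$ is the node chosen for the slot $(j,l)$, set
\[
\theta_{uw}^t=\alpha\chi(z-j)F_1(z),\qquad\theta_{vw}^t=\alpha\varphi(z-j)F_2(z).
\]
Set $\theta_{uv}^t=-\varepsilon F_0(z)$. All other couplings are zero.

Given $(X_u,X_v)$, the chosen variables $X_w$ are independent, with means
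\[
\mu_w=\tanh(\theta_{uw}^tX_u+\theta_{vw}^tX_v),\qquad|\mu_w|\le C\alpha\mathbf 1\{|z-j|<2\}.
\]
Summing them out leaves the pair $(X_u,X_v)$ with the coupling
\[
J^t=\theta_{uv}^t+\sum_w\artanh(\tanh\theta_{uw}^t\tanh\theta_{vw}^t)=-\varepsilon F_0(z)+k\alpha^2F_1(z)F_2(z)+O(k\alpha^4).
\]
Here we used $\sum_j\chi(z-j)\varphi(z-j)=1$. The density of $X^t$ with respect to the uniform law is thus
\begin{equation}\label{density}
(1+x_ux_v\tanh J^t)\prod_w(1+x_w\mu_w).
\end{equation}

\paragraph{The models belong to $\Theta$.} At any time at most four integers $j$ satisfy $|z-j|<2$. The degree is therefore at most $4k+1\le s$, which is B1.

For B2, the functions $F_1,F_2$ have derivatives up to order $d$ bounded by $C$, and their $d$th derivatives are $(\beta-d)$-H\"older with constant $C$. Only $F_2$ in (c) needs checking. On $|z|\ge\omega$, the $r$th derivative of $1/\tanh z$ is $O(\omega^{-1-r})$. The product rule gives $|F_2^{(r)}|\le C\omega^{\beta-r}$ for $r\le d+1$, and hence
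\[
|F_2^{(d)}(z)-F_2^{(d)}(z')|\le C\omega^{\beta-d}\min(1,|z-z'|/\omega)\le C|z-z'|^{\beta-d}.
\]
Multiplication by a translate of $\varphi$ or $\chi$ preserves these bounds. In (b) and (c), the coupling $\theta^t_{uv}$ is constant. Every coupling therefore satisfies B2 with constant $C\alpha h^{-\beta}=C\eta$, which is at most $M$ for small $\eta$.

For B3, all couplings are $o(1)$. Given $(X_u,X_v)$, the fields $H_u^t$ and $H_v^t$ have variance at most $Ck\alpha^2$ and mean at most $\varepsilon+Ck\alpha^2$ in absolute value. All other fields are $O(\alpha)$. Chebyshev's inequality gives B3.

\paragraph{The mixture cannot be detected.} Up to an error $O(\alpha^2)$, the coupling $J^t$ equals $-\alpha\chi(z)$ in (a), zero in (b), and $-\varepsilon\chi(z/\omega)$ in (c). We have $n\alpha^4\le nh\alpha^2$, and in (c) we have $\varepsilon^2(4nh\omega+1)=4nh\alpha^2+o(1)$. In all three cases it follows that
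\[
\sum_{t\in\mathcal T_n}(J^t)^2\le C\eta^2L .
\]

Take two independent draws of the construction, and integrate the product of their densities \eqref{density} against the uniform law. Integrate the pool variables first. A node chosen in only one draw contributes the factor $1$. A node chosen in both contributes at most $1+C\alpha^2\mathbf 1\{|z-j|<2\}$. The remaining factors are nonnegative. Their product integrates to $1+\tanh^2J^t$ if the two pairs coincide, and to $1$ otherwise.

Now multiply over $t\in\mathcal T_n$. A common pair contributes at most $e^{C\eta^2L}$, and so does each common pool node. Since $L\le(1+1/\gamma)\log p$, we can choose $\eta$ so that $e^{C\eta^2L}\le p^{1/10}$. Averaging over the two draws shows that the likelihood ratio of the mixture with respect to $\theta\equiv0$ has second moment at most
\[
\Big(1+\frac{Cp^{1/10}}{p}\Big)\Big(1+\frac{C\nu p^{1/10}}{p}\Big)^{\nu}\le\exp\big(Cs^4p^{-9/10}\big)\to1 .
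\]
The total variation distance therefore tends to zero. For every test of $\theta\equiv0$ against the mixture, the two error probabilities sum to at least $1-o(1)$.

\paragraph{Reduction to testing.} If $\lfloor(s-1)/4\rfloor\alpha<1$, then $s\delta_n\le C/\eta$, and we use (a) for all three statements. Otherwise we use (b) for (i) and (ii), where $\varepsilon\asymp\psi_n$. We use (c) for (iii), where $\varepsilon\asymp\delta_n(1+s\delta_n)^{1/(2\beta+3)}$. In (a) and (c), the only edge at time $\tau$ is $(u,v)$, because $F_1(0)=F_2(0)=0$. Thus $\theta_{\min}^\tau=\varepsilon$ in these cases.

For (i), reject $\theta\equiv0$ when $\max|\hat\theta_{uv}|\ge\varepsilon/2$. For (ii) and (iii), reject when $\hat E\ne\emptyset$. If $c'$ is small, an error of the test implies the failure event in the theorem. This proves Theorem~\ref{low}. \hfill$\Box$

\section{Conclusion}

In the regime of Theorem~\ref{low}, the couplings of a smoothly varying sparse Ising model can be estimated at the rate $\delta_n+s\delta_n^2$ and no faster. Up to degree of order $1/\delta_n$, the degree does not affect the rate, and convex programs recover the graph at the optimal edge strength.

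Two questions remain open when $s\delta_n\to\infty$. First, we attain $\psi_n$ in polynomial time only under the width bound of Remark 2. Second, if \emph{every} edge at time $\tau$ is assumed to be strong, our results only place the threshold for exact recovery between $\delta_n(s\delta_n)^{1/(2\beta+3)}$ and $s\delta_n^2$. We have not optimized the constants, which grow exponentially in $B$, and we have not treated dependent observations.

\appendix
\section{Large deviation inequalities}

\subsection{Proof of Lemma~\ref{ball}}

We use the vector contraction inequality of \citet{Ma}. If $\Psi_1,\dots,\Psi_m:\mathbb R^2\to\mathbb R$ are $\Lambda$-Lipschitz in the Euclidean norm, $\mathcal Y\subset(\mathbb R^2)^m$ is bounded, and $\sigma_i,\tilde\sigma_i$ are independent uniform signs, then
\[
\E\sup_{(y,\tilde y)\in\mathcal Y}\sum_i\sigma_i\Psi_i(y_i,\tilde y_i)\le\sqrt2\,\Lambda\,\E\sup_{(y,\tilde y)\in\mathcal Y}\sum_i(\sigma_iy_i+\tilde\sigma_i\tilde y_i).
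\]

Let $\Psi_i(x;y,\tilde y)$ be $\Lambda$-Lipschitz in $(y,\tilde y)$, with $\Psi_i(x;0,0)=0$. For a fixed set of nodes $W$ and paths $\Delta,\tilde\Delta$, put $y_i=\sum_{w\in W}\Delta_w^iX_w^i$ and $\tilde y_i=\sum_{w\in W}\tilde\Delta_w^iX_w^i$. Consider
\[
U=\sup_{\vn\Delta,\,\vn{\tilde\Delta}\le2r}\Big|\frac1m\sum_i\big(\Psi_i(X^i;y_i,\tilde y_i)-\E\Psi_i(X^i;y_i,\tilde y_i)\big)\Big|.
\]
The two one-sided suprema are nonnegative, so $U$ is at most their sum. Symmetrize each of them, and apply the contraction inequality conditionally on the data. A linear function on a ball of $\vn\cdot$ is maximized at a multiple of a step. Hence
\[
\E U\le\frac{C\Lambda r}m\,\E\max_{w,j}\Big|\sum_{i\ge j}\sigma_iX_w^i\Big|\le C\Lambda r\sqrt{\frac{\log(2pm)}m}\le C\Lambda r\delta .
\]
Since $|y_i|,|\tilde y_i|\le2r$, changing one observation changes $U$ by at most $8\Lambda r/m$. For any fixed $A\ge1$, the bounded differences inequality gives
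\begin{equation}\label{unif}
U\le C\sqrt A\,\Lambda r\delta\quad\text{with probability at least }1-e^{-AL}.
\end{equation}

First take $W=V\setminus\{u\}$ and $\Delta=g-f_u$. Let $\Psi_i$ be the $i$th term of the excess logistic loss. It is $2$-Lipschitz in $y$ and does not depend on $\tilde y$. Its conditional expectation given the coordinates other than $u$ is the Kullback--Leibler divergence between two laws on $\{-1,1\}$, with means $\tanh\langle f_u^i,X^i\rangle$ and $\tanh\langle g^i,X^i\rangle$. Pinsker's inequality gives $\E[\mathcal L_u(g)-\mathcal L_u(f_u)]\ge R_u(g)/2$. With \eqref{unif}, this is the first bound.

Next take $W=V\setminus\{u,v\}$, $\Delta=g-f_u$, $\tilde\Delta=\tilde g-f_v$ and
\[
\Psi_i=q_i\big(D_i(g,\tilde g)-D_i(f_u,f_v)\big).
\]
Here $\Lambda\le4e^B$. Hoeffding's inequality gives $\Dev_{uv}(f_u,f_v)\le C\sqrt A\,\delta$ with probability at least $1-e^{-AL}$. With \eqref{unif}, this is the second bound. Take $A$ large and a union bound over $u$, $v$ and $q$. \hfill$\Box$

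\subsection{Proof of Lemma~\ref{finite}}

Put $\rho=N\delta^2\le Cs\zeta\delta$. By Lemma~\ref{poly}(a), there are at most $(C/\delta)^{\ell+1}$ choices for each polynomial in the definition of $\mathcal F_u$. There are at most $2pm$ steps. Since $N\ge s$ and $1/\delta\le\sqrt n$, we get
\[
\log|\mathcal F_u|\le CNL=Cm\rho .
\]

We first find a good element of $\mathcal F_u$. For $w\in W_u$, let $\pi_w$ be $T_{uw}$ with its coefficients rounded to $\delta\mathbb Z$. Put $\pi_w=0$ otherwise. On $W_u$ we have $|\pi_w-f_{uw}|_m\le(\ell+1)\zeta\le1$, so $\pi$ is allowed in the definition of $\mathcal F_u$. Lemma~\ref{var}(b) gives $\vn{f_u-\pi}\le N\delta$. Hence $f_u-\pi=N\delta\,\E S$ for a random path $S$ that is either a step or zero.

Let $g=\pi+\delta(S_1+\dots+S_N)$, where the $S_j$ are independent copies of $S$. For each $i$ and each $x\in\{-1,1\}^p$, the variable $\langle g^i-f_u^i,x\rangle$ has mean zero and variance at most $N\delta^2$. As $\tanh$ is $1$-Lipschitz, some $g_u^*\in\mathcal F_u$ has $R_u(g_u^*)\le\rho$.

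For independent variables $\xi_i$ with $|\xi_i|\le C$ and $m^{-1}\sum_i\E\xi_i^2\le CR$, Bernstein's inequality gives
\begin{equation}\label{bern}
\Big|\frac1m\sum_i(\xi_i-\E\xi_i)\Big|\le C\big(\sqrt{AR\rho}+A\rho\big)\le R/2+CA\rho
\end{equation}
with probability at least $1-2e^{-Am\rho}$. Since $m\rho\ge L$, a large constant $A$ allows a union bound over all $u,v,q$ and all $(g,\tilde g)\in\mathcal F_u\times\mathcal F_v$.

Apply \eqref{bern} first to
\[
\xi_i=(X_u^i-\tanh\langle g^i,X^i\rangle)^2-(X_u^i-\tanh\langle f_u^i,X^i\rangle)^2 .
\]
Here $\E\xi_i=R_{u,i}(g)$ and $\E\xi_i^2\le16R_{u,i}(g)$. The average of the $\xi_i$ is no larger at $\hat g_u$ than at $g_u^*$. Therefore $R_u(\hat g_u)/2\le3R_u(g_u^*)/2+C\rho\le C\rho$.

Apply \eqref{bern} next to $\xi_i=q_i(D_i(g,\tilde g)-D_i(f_u,f_v))$. We have
\[
|\xi_i|\le2e^B\big(|\tanh\hat a_i-\tanh a_i|+|\tanh\hat b_i-\tanh b_i|\big),
\]
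so Lemma~\ref{pair}(b) allows $R=R_u(g)+R_v(\tilde g)$. Together with Hoeffding's inequality at the true paths, this gives
\[
\Dev_{uv}(g,\tilde g)\le C\big(\delta+\rho+R_u(g)+R_v(\tilde g)\big)
\]
on $\mathcal F_u\times\mathcal F_v$. Evaluate at $(\hat g_u,\hat g_v)$. \hfill$\Box$

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{compare}}

Write $\theta_u^t=(\theta^t_{uw})_{w\neq u}$. Since $|H|\le\cosh H$, the second bound in \eqref{A1} gives
\[
C_{\min}\|\theta_u^\tau\|_2^2\le\E\big[(H_u^\tau)^2\sech^2H_u^\tau\big]\le1 .
\]
In both cases of the lemma $sh^2\le1$. So for $|t-\tau|\le h$,
\[
\|\theta_u^t\|_2\le\|\theta_u^\tau\|_2+\sqrt{2s}\,Mh\le C_{\min}^{-1/2}+\sqrt2M=:B_0 .
\]
Let $y$ be an $s$-sparse unit vector, so that $\|y\|_1^2\le s$. In the first case, $\Sigma^{2\tau-t}$ is positive semidefinite, and the bound on second derivatives gives
\[
y'\Sigma^ty\le y'(\Sigma^t+\Sigma^{2\tau-t})y\le2y'\Sigma^\tau y+Msh^2\le2D_{\max}+M .
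\]
In the second case, $y'\Sigma^ty\le D_{\max}+Msh\le D_{\max}+M$. Thus $\E(H_u^t)^2\le(2D_{\max}+M)B_0^2$ in both cases. Since $D_{\max}\ge1$, Chebyshev's inequality gives B3 with $B=\max\{1,2B_0\sqrt{2D_{\max}+M}\}$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{poly}}

(a) Any set of at least $m/2$ grid points contains $\ell+1$ points whose pairwise distances are at least $\lfloor m/(2\ell+2)\rfloor/m\ge1/(4\ell+4)$. Lagrange interpolation bounds $\|P\|$ by $C$ times the largest value of $|P|$ at these points. So fewer than $m/2$ grid points have $|P(z_i)|<\|P\|/C$.

(b) For $\beta=1$ this is B2. For $\beta>1$ we have $d\ge1$. The $d$th derivative of $f_{uw}-T_{uw}$ is bounded by $Mh^\beta$ on $[0,1]$, and the lower derivatives vanish at $0$. Integration bounds all the lower derivatives, and the function itself, by $Mh^\beta$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{var}}

Let $W_u$ consist of the nodes $w$ such that $f_{uw}(z_i)\ne0$ for more than $m/2$ indices $i$. By B1, $|W_u|\le2s$.

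If $w\notin W_u$, then $f_{uw}$ vanishes at $m/2$ or more grid points, and $|T_{uw}|\le\zeta$ at those points. Lemma~\ref{poly}(a) gives $\|T_{uw}\|\le C\zeta$. By Lemma~\ref{poly}(b), $f_{uw}$ is then bounded by $C_1\zeta$ and is $C_1\zeta$-Lipschitz. This proves (a).

Among the coordinates outside $W_u$, at most $s$ are nonzero at $z_1$, and at most $2s$ change between two consecutive grid points. Their total contribution to $\vn{f_u-\pi}$ is therefore at most
\[
sC_1\zeta+(m-1)\cdot2s\cdot C_1\zeta/m\le3C_1s\zeta .
\]
For $w\in W_u$ we have $|\pi_w-T_{uw}|_m\le4\varepsilon$, so $\|\pi_w-T_{uw}\|\le C\varepsilon$. Hence $f_{uw}-\pi_w$ is bounded by $C\varepsilon$ and is $C\varepsilon$-Lipschitz. Each of these at most $2s$ coordinates contributes at most $C\varepsilon$, which proves (b). \hfill$\Box$

\subsection{Proof of Lemma~\ref{pair}}

Drop the index $i$, and let $Z=(X_w)_{w\ne u,v}$. The variables $a,b,\hat a,\hat b$ are functions of $Z$. Given $Z$, the probability that $(X_u,X_v)=(x,y)$ is proportional to $e^{ax+by+\theta xy}$, and it equals
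\begin{equation}\label{cond}
\frac{e^{\theta xy}(1+x\tanh a)(1+y\tanh b)}{4(\cosh\theta+\sinh\theta\tanh a\tanh b)} .
\end{equation}
Since $H_u=a+\theta X_v$ and $H_v=b+\theta X_u$, condition B3 shows that $\Omega=\{|a|\le2B,\ |b|\le2B\}$ has probability at least $1/2$. On $\Omega$, each of the four probabilities \eqref{cond} is at least $e^{-10B}/4$.

(a) For fixed $Z$, the four possible values of $D$ are nonnegative and sum to $4$. Thus $\E[D\mid Z]\ge e^{-10B}$ on $\Omega$.

(b) Put $\hat H=\hat a+g_vX_v$ and $\Delta=g_v-\theta$. We first bound $\Delta$ by the argument of \citet{KM} and \citet{GM}. For each $Z$, at least one value of $X_v$ gives
\[
|\hat H-H_u|=|\hat a-a+\Delta X_v|\ge|\Delta| .
\]
On $\Omega$, this value has conditional probability at least $e^{-10B}/2$. Also $|H_u|\le3B$ on $\Omega$, so there
\[
|\tanh\hat H-\tanh H_u|\ge\sech^2(3B+1)\min(|\hat H-H_u|,1).
\]
It follows that $\min(|\Delta|,1)^2\le CR_{u,i}(g)$.

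Next, $\sech^2(x\pm\theta)\le e^{2B}\sech^2x$ for all real $x$. Integrating this between $H_u$ and $\hat H$, we get
\begin{align*}
|\tanh\hat a-\tanh a|&\le2\min(|\Delta|,1)+|\tanh(\hat H-\theta X_v)-\tanh(H_u-\theta X_v)|\\
&\le2\min(|\Delta|,1)+e^{2B}|\tanh\hat H-\tanh H_u| .
\end{align*}
Square and take expectations. The bound for $\hat b$ is symmetric.

(c) We have $\sum_{x=\pm1}x(1+x\tanh a)(1-x\tanh\hat a)=2(\tanh a-\tanh\hat a)$. So \eqref{cond} gives the identity
\[
\E[DYe^{-\theta Y}\mid Z]=\frac{(\tanh a-\tanh\hat a)(\tanh b-\tanh\hat b)}{\cosh\theta+\sinh\theta\tanh a\tanh b}.
\]
The denominator is at least $e^{-B}$. Bound the product in the numerator by half the sum of the squares, and apply (b). \hfill$\Box$

\end{document}
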